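# THE EXACT COST OF SAFE SENSING-AWARE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier built on prior knowledge of a sensing mechanism can be much better than Fisher's rule when that knowledge is right and much worse when it is wrong. We determine how small the second effect can be made. We consider two equally likely Gaussian classes in $\mathbb R^p$ with known midpoint, unknown mean difference and unknown common covariance. There are $n$ training samples per class, and $p/2n\to\gamma\in(0,1)$. The *harm* of a rule is the largest amount by which its expected error exceeds that of Fisher's rule. We prove that beating Fisher's rule by a fixed amount at even one model with signal-to-noise ratio (SNR) $D$ forces harm at least $(1+D^2/\gamma)^{-p/2-o(p)}$. We construct a randomized rule with harm at most $(1+D^2/\gamma)^{-p/2+o(p)}$ whose error tends to the Bayes risk on every square-summable sensing model with SNR above $D$. The lower bound persists when the SNR is known to lie in a wide interval, described explicitly. When the interval is narrow enough, the cost disappears: within that interval, one rule is asymptotically Bayes-optimal on the sensing models and, for large $n$, strictly better than Fisher's rule at every mean and covariance.

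***Index Terms—*** Classification, linear discriminant analysis, prior knowledge, admissibility, high-dimensional data

## 1. INTRODUCTION

Prior knowledge about a sensor can make up for a shortage of training data. Orten, Ishwar, Karl, Saligrama and Pien [1] demonstrated this for a scalar object observed through a vector $\mathbf h$ in white noise. Their projection rules reach the Bayes risk if $\mathbf h$ is known, or if it is a renormalized prefix of a fixed square-summable sequence. These guarantees assume that the prior knowledge is correct. A rule that keeps only the leading coordinates is reduced to guessing when the signal lies elsewhere.

When $p/n\to\infty$, every rule is asymptotically reduced to guessing in the worst case [2], so there is no worst-case guarantee to lose. When $p<2n$ there is one. Fisher's rule then extracts part of the available SNR for every mean and covariance [3]. We ask whether the Bayes-optimality in [1] can be obtained while keeping this guarantee. The answer depends on what is known about the SNR:

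- If nothing is known, some harm is unavoidable, and we find its exact exponent. Full Bayes-optimality costs no more than any fixed improvement, and knowing $\mathbf h$ does not lower the cost.
- A wide interval for the SNR leaves the exponent unchanged.
- A narrow interval removes the cost entirely.

The closest earlier work is classical. Das Gupta [4] proved optimality properties of the Gaussian maximum likelihood rule among invariant rules. Kiefer and Schwartz [5] proved admissibility of invariant classification procedures, and our lower bound uses a prior of their type. Our reduction to nested subspaces follows Giri, Kiefer and Stein [6]. The cost of doing well at a point has been studied in estimation by Bickel [7] and by Brown and Low [8]. The use of a symmetric Markov kernel is in the spirit of Eaton [9]. We know of no earlier determination of this cost for classification, or of a rule that gains a fixed amount over Fisher's rule in this regime without losing anywhere on an SNR interval.

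Section 2 defines the problem and expresses the error in a convenient form. Section 3 treats the three levels of knowledge about the SNR. Section 4 gives a numerical example, and Section 5 concludes.

## 2. PROBLEM DEFINITION

The classes are $\mathcal N(\boldsymbol\mu\pm\boldsymbol\theta,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite. As in Scenario 1 of [1], $\boldsymbol\mu$ is known, and we set it to zero. Negating the training samples of the second class gives $N=2n$ independent samples $\mathbf y_k\sim\mathcal N(\boldsymbol\theta,\boldsymbol\Sigma)$. The test sample $\mathbf y$ has a uniform label $j\in\{+,-\}$. Put $M=N+1$. Throughout, $p/N\to\gamma\in(0,1)$.

The SNR is $(\boldsymbol\theta^T\boldsymbol\Sigma^{-1}\boldsymbol\theta)^{1/2}$. At SNR $D$ the Bayes risk is $Q(D)$, where $Q$ is the standard normal tail. A rule $\delta\in[0,1]$ is a measurable function of all the samples that gives the probability of declaring $+$. Its error, averaged over training and test data, is $P(\delta;\boldsymbol\theta,\boldsymbol\Sigma)$. Let $\delta_F$ be the empirical Fisher rule of [1]. The harm of $\delta$ on an interval $K$ is

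$$H_K(\delta)=\sup_{(\boldsymbol\theta,\boldsymbol\Sigma):\ \mathrm{SNR}\in K}\big[P(\delta;\boldsymbol\theta,\boldsymbol\Sigma)-P(\delta_F;\boldsymbol\theta,\boldsymbol\Sigma)\big].$$

Fix integers $t=t_n\ge1$ with $t/n\to0$. A parameter sequence is *aligned with SNR $D$* if its SNR and the SNR $D^{(t)}$ of its first $t$ coordinates both tend to $D$. In the sensing model of [1], $\boldsymbol\theta=d\mathbf h/2$ and $\boldsymbol\Sigma=\sigma_x^2\mathbf h\mathbf h^T+\sigma_z^2\mathbf I$, so

$$(D^{(t)})^2=\frac{d^2\|\mathbf h_{1:t}\|^2}{4(\sigma_z^2+\sigma_x^2\|\mathbf h_{1:t}\|^2)}.$$

Every square-summable sensing model is therefore aligned if $t\to\infty$. Any known $\mathbf h$ is aligned with $t=1$ after a rotation.

Let $\mathbf Y$ be the $M\times p$ matrix with rows $\mathbf y_1,\dots,\mathbf y_N,\mathbf y$. Put $\mathbf T=\mathbf Y^T\mathbf Y$ and $\mathbf u_\pm=(1,\dots,1,\pm1)^T/\sqrt M$. Let $x_\pm$ and $R_\pm$ be the squared lengths of the projections of $\mathbf u_\pm$ on the span of the first $t$ columns and of all columns, respectively. Write $s=R-x$ and $z=(x,s)$. We have

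$$R_+-R_-=\frac4M\Big(\sum_k\mathbf y_k\Big)^T\mathbf T^{-1}\mathbf y,$$

so two applications of the Sherman–Morrison formula give $\delta_F=\mathbf 1\{R_+\ge R_-\}$. Likewise, $\delta_T=\mathbf 1\{x_+\ge x_-\}$ is Fisher's rule on the truncated data.

Let $\mathbb P_0$ be the law under which $\mathbf Y$ has independent standard normal entries, and set

$$\alpha=t/2,\qquad\beta=(p-t)/2,\qquad\omega=(M-p)/2.$$

Under $\mathbb P_0$ the pair $(z_+,z_-)$ is exchangeable, and $(x_+,s_+,1-R_+)$ is Dirichlet$(\alpha,\beta,\omega)$. The letters $c,C$ denote positive constants independent of $n$.

**Lemma 1.** *At SNR $D$ put $\Lambda=MD^2/2$, $U=M(D^{(t)})^2/2$ and $V=\Lambda-U$. Under label $j$, the law of $(z_+,z_-)$ has density $L(z_j)$ with respect to its $\mathbb P_0$-law, where*

$$L(x,s)=e^{-\Lambda}\,{}_1F_1(M/2;\alpha;Ux)\,e^{Vx}\,{}_1F_1(\beta+\omega;\beta;Vs).\tag{1}$$

*Proof:* A block-triangular change of coordinates makes $\boldsymbol\Sigma=\mathbf I$ without changing either column span. Consider a $k\times r$ Gaussian matrix $\mathbf G$ with mean $\mathbf v\mathbf d^T$ and unit variances. Its likelihood ratio against mean zero is $\exp(\mathbf v^T\mathbf G\mathbf d-\|\mathbf v\|^2\|\mathbf d\|^2/2)$. Under mean zero and given the column span, $\mathbf G\mathbf d$ has a uniform direction in that span and an independent length $\|\mathbf d\|\chi_k$. Expanding the exponential shows that the span has density

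$$e^{-\|\mathbf v\|^2\|\mathbf d\|^2/2}\,{}_1F_1\big(k/2;\,r/2;\,\|\mathbf d\|^2\|\Pi\mathbf v\|^2/2\big),$$

where $\Pi$ is the projection on the span. Apply this to the first $t$ columns, and then to the other columns projected on the orthogonal complement of the first $t$. ■

Thus, under label $j$, the variable $x_j$ is Beta$(\alpha+k,\beta+\omega)$ with $k\sim\mathrm{Poisson}(U)$. Given $x_j$, the ratio $s_j/(1-x_j)$ is Beta$(\beta+k,\omega)$ with $k\sim\mathrm{Poisson}(V(1-x_j))$. Using a single block, $R_j$ is Beta$(p/2+k,\omega)$ with $k\sim\mathrm{Poisson}(\Lambda)$. If the SNR tends to $D$, then in probability

$$R_j\to R_D:=\frac{\gamma+D^2}{1+D^2},\qquad\text{and, for aligned sequences,}\quad x_j\to\frac{D^2}{1+D^2}.\tag{2}$$

Suppose that $\delta$ depends only on $(z_+,z_-)$ and that $\delta(z,z')+\delta(z',z)=1$ almost everywhere. Lemma 1 gives

$$P(\delta;\boldsymbol\theta,\boldsymbol\Sigma)=\mathbb E_0[L(z_+)e_\delta(z_+)],\qquad e_\delta(z):=\mathbb E_0[1-\delta(z,z_-)\mid z_+=z].\tag{3}$$

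The function $e_\delta$ does not involve the parameters. A pointwise bound on $e_\delta-e_F$, where $e_F:=e_{\delta_F}$, therefore bounds the harm.

**Lemma 2.** *Work under $\mathbb P_0$, conditionally on $z_+$.*

*a) If $R_+\to R\in(0,1)$, then $M(R_--R_+)$ converges in law to $\mathcal N(4(\gamma-R),16R(1-R))$. The same holds for $x$, with $0$ in place of $\gamma$.*

*b) Fix $c_0>0$. Suppose that $z_+=(x,s)$ satisfies $s,1-R\ge c_0$, and that either $t=1$ or $x\ge c_0$. For large $M$, the law of $z_-$ is at least $cM^2$ times Lebesgue measure on $\{(x',s'):|x'-x|\le x/M,\ |s'-s|\le1/M\}$. Here $c$ depends only on $c_0$.*

*Proof:* By rotational invariance we may fix the spans and $\mathbf u_+$ and write $\mathbf u_-=\mathbf u_+\cos\phi+\mathbf v\sin\phi$. Here $\cos\phi=1-2/M$, so $M\sin^2\phi\to4$, and $\mathbf v$ is uniform on the unit sphere of $\mathbf u_+^\perp$.

a) With $\Pi$ the projection on the full span,

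$$R_--R_+=(\|\Pi\mathbf v\|^2-R_+)\sin^2\phi+2\langle\Pi\mathbf u_+,\mathbf v\rangle\cos\phi\sin\phi.$$

Now $\|\Pi\mathbf v\|^2\to\gamma$, and $\sqrt M\langle\Pi\mathbf u_+,\mathbf v\rangle$ tends in law to $\mathcal N(0,R(1-R))$. The argument for $x$ is the same.

b) The two spans split $\mathbb R^M$ into three orthogonal blocks. Write $(z_1,z_2,z_3)=(x,s,1-R)$ and $\mathbf u_+=\sum a_i\mathbf e_i$, where $a_i=\sqrt{z_i}$ and $\mathbf e_i$ is a unit vector in block $i$. Let $\mathbf v'$ be the projection of $\mathbf v$ on the plane $\mathrm{span}(\mathbf e_i)\cap\mathbf u_+^\perp$. It has density $\frac{N-2}{2\pi}(1-\|\mathbf v'\|^2)^{(N-4)/2}$, and

$$z_{-,i}=(a_i\cos\phi+v_i'\sin\phi)^2+(1-\|\mathbf v'\|^2)B_i\sin^2\phi.\tag{4}$$

The $B_i\ge0$ sum to one and are independent of $\mathbf v'$, and $B_1=0$ if $t=1$. Condition on them.

Given $z'$ in the stated set, define $b_i(r)=(z_i'-rB_i\sin^2\phi)^{1/2}$ for $0\le r\le1$. Then

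$$\langle\mathbf b(1),\mathbf a\rangle\le\|\mathbf b(1)\|=\cos\phi,\qquad\langle\mathbf b(0),\mathbf a\rangle\ge1-\tfrac12\sum_i|z_i'-z_i|\ge\cos\phi.$$

Choose $r$ with $\langle\mathbf b(r),\mathbf a\rangle=\cos\phi$, and put $\mathbf v'=(\mathbf b(r)-\mathbf a\cos\phi)/\sin\phi$. This vector is orthogonal to $\mathbf a$ and has squared norm $1-r$, so (4) maps it to $z'$.

The hypotheses give $\|\mathbf b(r)-\mathbf a\|=O(1/M)$. Hence $\|\mathbf v'\|=O(M^{-1/2})$, and the density there is at least $cM$. The map (4) has Lipschitz constant $O(M^{-1/2})$, so it multiplies areas by at most $C/M$. The bound follows. ■

By part a), uniformly on compact subsets of the open triangle $\{x,s,1-R>0\}$,

$$e_F\to\bar e_F:=Q\Big(\frac{R-\gamma}{\sqrt{R(1-R)}}\Big),\qquad e_{\delta_T}\to\bar e_T:=Q\Big(\sqrt{\frac{x}{1-x}}\Big).\tag{5}$$

With (2), part a) also recovers the known limiting error of Fisher's rule [3]. This is $Q(D_F)>Q(D)$, where $D_F=D^2\sqrt{(1-\gamma)/(\gamma+D^2)}$.

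## 3. ANALYSIS OF THE COST OF SENSING AWARENESS

Define

$$J(D)=\frac\gamma2\log\Big(1+\frac{D^2}{\gamma}\Big),\qquad\text{so that}\quad e^{-MJ(D)}=(1+D^2/\gamma)^{-p/2+o(p)}.$$

### *Scenario A: Nothing known about the SNR*

Here the harm is measured over all means and covariances. Our main result gives its optimal exponent.

**Theorem 1.** *Let $D>0$ and $K=(0,\infty)$.*

*a) Let $(\boldsymbol\theta_n,\boldsymbol\Sigma_n)$ have SNR tending to $D$. Any rules $\delta_n$ with $\limsup P(\delta_n;\boldsymbol\theta_n,\boldsymbol\Sigma_n)<Q(D_F)$ satisfy $H_K(\delta_n)\ge e^{-M(J(D)+o(1))}$. The rules may depend on $(\boldsymbol\theta_n,\boldsymbol\Sigma_n)$.*

*b) There are randomized rules $\delta_n$ with $H_K(\delta_n)\le e^{-M(J(D)-o(1))}$ whose error tends to the Bayes risk along every aligned sequence with SNR $D'>D$.*

Applying a) at each $D'>D$ shows that the exponent in b) cannot be improved.

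*Proof:* a) Fisher's rule and the SNR are invariant under linear changes of coordinates. We may therefore assume that $\boldsymbol\Sigma_n+\boldsymbol\theta_n\boldsymbol\theta_n^T=\mathbf I$, with $\boldsymbol\theta_n$ along the last axis.

Put $\bar D=D/\sqrt{R_D}$. Following [5], for $\boldsymbol\eta\in\mathbb R^p$ set

$$\boldsymbol\Sigma=(\mathbf I+\boldsymbol\eta\boldsymbol\eta^T)^{-1},\qquad\boldsymbol\theta=\bar D\,\boldsymbol\Sigma\boldsymbol\eta,\qquad B=\frac{\|\boldsymbol\eta\|^2}{1+\|\boldsymbol\eta\|^2}.$$

The squared SNR of this parameter is $\bar D^2B$. Let $\pi$ be the prior with density proportional to $(1+\|\boldsymbol\eta\|^2)^{-M/2}e^{M\bar D^2B/2}$. Under $\pi$, the law of $B$ is Beta$(p/2,\omega)$ tilted by $e^{M\bar D^2B/2}$. Let $Z$ be the normalizer of this tilt.

Under label $j$, the prior density times the likelihood ratio against $\mathbb P_0$ is proportional to $\exp(-\boldsymbol\eta^T\mathbf T\boldsymbol\eta/2+\bar D\sqrt M\,\mathbf u_j^T\mathbf Y\boldsymbol\eta)$. Integrating over $\boldsymbol\eta$ gives the mixture density

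$$m_j=\frac WZe^{M\bar D^2R_j/2},\qquad W=\frac{(\det\mathbf T)^{-1/2}}{\mathbb E_0(\det\mathbf T)^{-1/2}}.$$

The normalization follows because $\mathbf T$ and $R_j$ are independent under $\mathbb P_0$. Fisher's rule is thus Bayes for $\pi$, and

$$\int[P(\delta_n)-P(\delta_F)]\,d\pi=\tfrac12\,\mathbb E_0\big[|\delta_n-\delta_F|\,|m_+-m_-|\big].\tag{6}$$

The function

$$\Phi(B)=\bar D^2B+\gamma\log\frac B\gamma+(1-\gamma)\log\frac{1-B}{1-\gamma}$$

is strictly concave, and $\Phi'(R_D)=0$. Laplace's method gives $M^{-1}\log Z\to\Phi(R_D)/2$.

Let $\ell_j$ be the likelihood ratio of $(\boldsymbol\theta_n,\boldsymbol\Sigma_n)$, with label $j$, against $\mathbb P_0$. Under that parameter and label, the following hold.

- By the law of large numbers in the last coordinate, $M^{-1}\log\ell_j\to\frac12\log(1+D^2)$ in probability.
- By (2) and Lemmas 1 and 2a, $R_\pm\to R_D$ in probability, and $|R_+-R_-|\ge M^{-2}$ with probability tending to one.
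- $W\ge M^{-2}$ with probability tending to one.

To see the last point, note that the first $p-1$ columns have their $\mathbb P_0$-law. The last column is independent of them and has mean squared norm $M$. Hence $\mathbb E\det\mathbf T\le M\,\mathbb E_0\det\mathbf T$. Also

$$\mathbb E_0\det\mathbf T\cdot\mathbb E_0(\det\mathbf T)^{-1}=\prod_{k=M-p+1}^M\frac{k}{k-2}\le M^2.$$

The Markov and Jensen inequalities give the claim.

Finally,

$$\tfrac12\big[\bar D^2R_D-\Phi(R_D)-\log(1+D^2)\big]=-J(D).$$

For each $\epsilon>0$ we therefore have $|m_+-m_-|\ge e^{-M(J(D)+\epsilon)}\ell_j$ with probability tending to one. By hypothesis, $\frac12\sum_j\mathbb E_0[\ell_j|\delta_n-\delta_F|]$ is bounded away from zero. Thus (6) is at least $e^{-M(J(D)+o(1))}$. It is also at most $H_K(\delta_n)$.

b) By (3), it suffices to control $e_\delta$. Reversing Fisher's decision on a pair $(z,z')$ raises $e_\delta$ at one point and lowers it at the other. We chain such reversals to move error from the aligned region to a region that is exponentially more likely under $\mathbb P_0$, where it is diluted.

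Use coordinates $q=(\xi,R)$ with $\xi=x/R$. The $\mathbb P_0$-density $f$ of $q_+$ is the product of the Beta$(\alpha,\beta)$ and Beta$(p/2,\omega)$ densities. Write $J=J(D)$ and $\xi_0=D^2/(\gamma+D^2)$, so that $J=-\frac\gamma2\log(1-\xi_0)$. Define the open set

$$\mathcal O=\{q\in(0,1)^2:\ \xi>\xi_0,\ \bar e_T<\bar e_F\}.$$

By (2), along an aligned sequence with SNR $D'>D$, the point $q_j$ converges to a point of $\mathcal O$ at which $\bar e_T=Q(D')$.

Fix a compact $\mathcal K\subset\mathcal O$ and $0<\epsilon<\xi_0$. Choose a continuous $\kappa:(0,1)^2\to[0,1]$ that equals one on $\mathcal K$ and has compact support in $\mathcal O$. Choose a rectangle $\mathcal R=[\epsilon,\xi_1]\times[R_1,R_2]\subset(0,1)^2$ whose interior contains that support. On $\mathcal R$ put

$$\lambda(q)=-(1-\epsilon)\frac\gamma2\log_+\frac{1-\xi}{1-\xi_0}+\lambda_2(R).$$

Here $\lambda_2\le0$ is Lipschitz, vanishes on the $R$-projection of $\operatorname{supp}\kappa$, and satisfies $\lambda_2(R_2)=-J$. Let $\psi=fe^{M\lambda}$ on $\mathcal R$, and $\psi=0$ elsewhere. Since $\alpha=o(M)$ and $\beta/M\to\gamma/2$, for large $M$ we have, almost everywhere on $\mathcal R$,

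$$\partial_\xi\log\psi\le-\epsilon\gamma M/4,\qquad|\partial_R\log\psi|\le CM.$$

Let $\Delta q$ be uniform on $[c_1/2M,\,c_1/M]\times[-c_2/M,0)$. Take $c_1$ small enough that Lemma 2b covers these steps from every point of $\mathcal R$. Then take $c_2\le c_1$ small enough that, for some $c_3>0$,

$$\psi(q-\Delta q)\ge(1+c_3)\psi(q)\qquad\text{whenever }q,\ q-\Delta q\in\mathcal R.\tag{7}$$

Consider the measure on pairs $(q,q+\Delta q)$ in which $q$ has density $c_4\psi$ and $\Delta q$ is independent of $q$. Since $\psi\le f$, Lemma 2b shows that for a small constant $c_4>0$ this measure is at most the $\mathbb P_0$-law of $(q_+,q_-)$. Let $\chi(q,q')\in[0,1]$ be its density with respect to that law. It vanishes unless $R'<R$, so

$$\delta_1=\delta_F-\chi(q_+,q_-)+\chi(q_-,q_+)$$

is a valid rule. By exchangeability,

$$e_{\delta_1}(q)-e_F(q)=c_4\,\frac{\psi(q)-\mathbb E\,\psi(q-\Delta q)}{f(q)}.\tag{8}$$

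Outside $\mathcal R$, (8) is nonpositive. Within $1/M$ of the edges $\xi=\epsilon$ and $R=R_2$, it is at most $c_4e^{M\lambda(q)}\le e^{-M(J-C\epsilon)}$ for large $M$, where $C$ depends only on $\gamma$ and $D$. On the rest of $\mathcal R$, (7) shows that it is at most $-c_3c_4e^{M\lambda(q)}$. In particular, it is at most $-c_3c_4$ on $\operatorname{supp}\kappa$.

Now define

$$\delta=\big(1-\kappa(q_+)\kappa(q_-)\big)\delta_1+\kappa(q_+)\kappa(q_-)\,\delta_T.$$

Outside $\operatorname{supp}\kappa$ we have $e_\delta=e_{\delta_1}$. On $\operatorname{supp}\kappa$, Lemma 2a and (5) give, uniformly,

$$e_\delta=(1-\kappa^2)e_{\delta_1}+\kappa^2e_{\delta_T}+o(1)\le e_F-c+o(1).$$

For large $M$ it follows that $e_\delta\le e_F+e^{-M(J-C\epsilon)}$ almost everywhere. By (3), $H_K(\delta)\le e^{-M(J-C\epsilon)}$. Moreover, $e_\delta\to\bar e_T$ uniformly on $\mathcal K$.

To finish, take $\epsilon_i\to0$ and increasing compact sets $\mathcal K_i$ whose interiors cover $\mathcal O$. Use the $i$th construction for $n_i\le n<n_{i+1}$. Here $n_i$ is large enough that, from $n_i$ on, the harm bound holds and $|e_\delta-\bar e_T|\le1/i$ on $\mathcal K_i$. Each point of $\mathcal O$ has a neighborhood contained in all but finitely many $\mathcal K_i$. Equations (2) and (3) then give convergence to the Bayes risk. ■

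### *Scenario B: SNR known to lie in a wide interval*

Restricting the SNR removes some of the parameters at which harm can occur. Moderate restrictions do not change the exponent. With $\bar D=D/\sqrt{R_D}$, define for $0<r<\bar D$

$$I(r)=\frac12\Big[D^2-r^2+\gamma\log\frac{D^2}{r^2}+(1-\gamma)\log\frac{1-R_D}{1-r^2/\bar D^2}\Big],$$

and put $I(r)=\infty$ for $r\ge\bar D$.

**Theorem 2.** *Let $K=[D_{\rm lo},D_{\rm hi}]$ with $0<D_{\rm lo}<D<D_{\rm hi}$. If $I(D_{\rm lo})>J(D)$ and $I(D_{\rm hi})>J(D)$, then Theorem 1a holds for this $K$.*

*Proof:* Observe that $2I(r)=\Phi(R_D)-\Phi(r^2/\bar D^2)$. By concavity of $\Phi$ and Laplace's method, $\pi(\mathrm{SNR}\notin K)\le e^{-M(J(D)+c)}$ for large $M$. The left side of (6) is at most $\max(H_K(\delta_n),0)+\pi(\mathrm{SNR}\notin K)$. The right side is at least $e^{-M(J(D)+o(1))}$, as before. ■

### *Scenario C: SNR known to lie in a narrow interval*

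The analysis in [1] holds the SNR fixed. If the learner knows that value accurately enough, sensing awareness is free. The accuracy required does not increase with $n$.

**Theorem 3.** *For every $\gamma\in(0,1)$ and $D>0$ there are $w\in(0,D/2)$ and randomized rules $\delta_n$ with the following properties on $K=[D-w,D+w]$.*

*a) $H_K(\delta_n)<0$ for all large $n$.*

*b) The error of $\delta_n$ tends to the Bayes risk along every aligned sequence with SNR in $K$.*

The proof uses an exact identity. Write $\partial=\partial_x-\partial_s$, and define

$$A_1=\alpha\omega V-\beta MU/2,\qquad A_2=\beta U^2+(\beta-1)UV,$$

$$k_\rho(x,s)=\frac{xs\,(\rho-R)^{\omega-2}}{(\rho-x)(1-R)^{\omega-1}}\,\mathbf 1\{R<\rho\}.$$

For $\omega>2$ and $0<\rho\le1$ we have $0\le k_\rho\le x/(1-R)$.

**Lemma 3.** *If $\omega>2$ and $0<\rho\le1$, then*

$$\mathbb E_0[k_\rho\,\partial L]=-\frac{\rho^{M/2-1}e^{(\rho-1)\Lambda}(A_1-\rho A_2)}{(\omega-1)(\beta+\omega-1)}.\tag{9}$$

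*Proof:* First let $\rho=1$. Put $A=1/(1-x)$, $X=xA$ and $O=s/(1-R)$. The product of $k_1$ and the Dirichlet density is proportional to $x^\alpha s^\beta(1-R)^{\omega-2}/(1-x)$. Integration by parts at fixed $R$ gives

$$-\mathbb E_0[k_1\partial L]=\mathbb E[\alpha AO-\beta XA-(\beta-1)XAO],$$

where $\mathbb E$ refers to the law tilted by $L$. The beta mixtures described after Lemma 1 give $\mathbb E[AO\mid x]=(\beta A+V)/(\omega-1)$. With $\nu=\beta+\omega-1$, it follows that

$$-(\omega-1)\mathbb E_0[k_1\partial L]=\beta\,\mathbb E[\alpha A-(\nu-1)XA]+V\,\mathbb E[\alpha-(\beta-1)X].$$

Given the Poisson$(U)$ index $k$, the means of $A$, $X$ and $XA$ are

$$\frac{M/2+k-1}{\nu},\qquad\frac{\alpha+k}{\nu},\qquad\frac{(\alpha+k)(M/2+k-1)}{\nu(\nu-1)}.$$

The two terms therefore equal $-\beta(MU/2+U^2)/\nu$ and $V(\alpha\omega-(\beta-1)U)/\nu$. Their sum is $(A_1-A_2)/\nu$.

For general $\rho$, substitute $z=\rho z'$. By (1), the function $e^\Lambda L$ is unchanged when a factor $\rho$ is moved from $z$ to $(U,V)$. The weight, the area element and the derivative together contribute $\rho^{M/2-2}$. Since $A_1$ and $A_2$ are homogeneous of degrees one and two, (9) follows. ■

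*Proof of Theorem 3:* Let $\epsilon=\min(1,J(D/2)/2)$. We shall find $w$ and rules $\delta'_n$ with

$$H_K(\delta_n')\le-e^{-\epsilon M}\quad\text{for large }n.\tag{10}$$

This suffices. Let $\delta_n''$ be the rule of Theorem 1b at SNR $D/2$. Then $\delta_n=n^{-1}\delta'_n+(1-n^{-1})\delta''_n$ has both properties.

To construct $\delta'_n$, use the statistics with $t=1$. Below, $C$ depends only on $\gamma$ and $D$. The parameters $(U,V)$ allowed by $K$ form a compact set. The rules based on $(z_+,z_-)$ form a convex, weak-\* compact set, and the error is affine and continuous in the rule. By the minimax theorem [10], (10) is attainable if Fisher's rule has Bayes regret at least $e^{-\epsilon M}$ under every prior $\pi$ on these parameters. With $F=\int L\,d\pi$, that regret is

$$\mathcal E=\mathbb E_0\big[(F(z_-)-F(z_+))_+\,\mathbf 1\{R_+>R_-\}\big].$$

Suppose that $\mathcal E<e^{-\epsilon M}$. Write $g=\partial F/F$ and $\mathbb E_\pi[\cdot]=\mathbb E_0[F\,\cdot]$, with all functions evaluated at $z_+$.

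*Step 1: $g$ is small.* Termwise differentiation of (1), with $\Lambda=O(M)$, shows that for large $M$ the first partial derivatives of $F$ lie in $[0,M^3F]$. The second partial derivatives lie in $[0,M^6F]$.

At a point with $g\neq0$, put $\tau=x|g|/(200M^6)$. Consider the displacements

$$(\Delta x,\Delta s)=(a,-a-b),\qquad a\operatorname{sign}(g)\in[\tau,2\tau],\qquad0<b\le\frac{\tau|g|}{4M^3}.$$

Each of them lowers $R$. In Taylor's formula, the linear term is at least $\frac34\tau|g|F$. The remainder is at most $\frac e2M^6(5\tau)^2F\le\frac14\tau|g|F$. Each displacement therefore raises $F$ by at least $\tau|g|F/2$.

The displacements fill an area $\tau^2|g|/(4M^3)$. On $\mathcal G=\{s,1-R\ge c_0\}$, Lemma 2b and Jensen's inequality give

$$\mathcal E\ge M^{-C}\,\mathbb E_\pi[\mathbf 1_{\mathcal G}x^3|g|^5]\ge M^{-C}\big(\mathbb E_\pi[\mathbf 1_{\mathcal G}x|g|]\big)^5.$$

Each $L$ is a conditional expectation of a Gaussian likelihood ratio with second moment $e^{2\Lambda}$, so $\mathbb E_0F^2\le e^{CM}$. The Dirichlet density gives

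$$\mathbb E_0[\mathbf 1_{\mathcal G^c}(1-R)^{-2}]\le C^Mc_0^{\min(\beta,\,\omega-2)}.$$

For a small constant $c_0$, the Cauchy–Schwarz inequality yields $\mathbb E_\pi[\mathbf 1_{\mathcal G^c}/(1-R)]\le e^{-M}$. Since $|g|\le M^3$, we conclude that

$$\mathbb E_\pi\big[x|g|/(1-R)\big]\le M^Ce^{-\epsilon M/5}.\tag{11}$$

*Step 2: an entire function is small on a segment.* Put $\Lambda_0=MD^2/2$ and

$$\Gamma(\rho)=\int e^{(\rho-1)(\Lambda-\Lambda_0)}(A_1-\rho A_2)\,d\pi,\qquad\rho\in\mathbb C.$$

By (9) and (11), $|\Gamma(\rho)|\le M^Ce^{C(1-\rho)M-\epsilon M/5}$ for $1/2\le\rho\le1$. There is therefore a nondegenerate segment $S=[\rho_1,1]$, independent of $w$, $M$ and $\pi$, on which $|\Gamma|\le e^{-\epsilon M/6}$ for large $M$.

*Step 3: it is not small at a negative point.* Let $\rho_0=8/D^2$. Since $w<D/2$, we have $\rho_0\Lambda\ge M$. Also $A_2\ge(\beta-1)U\Lambda$. For large $M$,

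$$A_1+\rho_0A_2\ge\alpha\omega V+\big((\beta-1)M-\beta M/2\big)U\ge\alpha\omega\Lambda\ge1.$$

Because $|\Lambda-\Lambda_0|\le CwM$, this gives $\Gamma(-\rho_0)\ge e^{-CwM}$. For the same reason, $|\Gamma|\le M^Ce^{CwM}$ on the disc $|\rho|\le\rho_0+2$.

Let $\vartheta\in(0,1)$ be the harmonic measure of $S$, seen from $-\rho_0$, in this disc with $S$ removed. It is independent of $w$, $M$ and $\pi$. The two-constants theorem [11] bounds $\log|\Gamma(-\rho_0)|$ by the corresponding weighted average of the bounds on $S$ and on the circle. Thus

$$e^{-CwM}\le e^{-\vartheta\epsilon M/6}\big(M^Ce^{CwM}\big)^{1-\vartheta}.$$

For a sufficiently small fixed $w$, this fails for all large $M$, uniformly in $\pi$. The contradiction proves (10). ■

## 4. NUMERICAL EXAMPLE

We evaluate the limiting formulas at Bayes risk $0.1$, the value used in [1], for which $D\approx1.282$. The last column is the smallest harm, up to a factor $e^{o(p)}$, at which Fisher's error can be reduced by a fixed amount when the SNR is unrestricted.

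| $\gamma$ | Fisher's limiting error | Bayes risk | Cost |
|---|---|---|---|
| 0.1 | 0.119 | 0.1 | $4.17^{-p}$ |
| 0.5 | 0.214 | 0.1 | $2.07^{-p}$ |
| 0.9 | 0.372 | 0.1 | $1.68^{-p}$ |

For $\gamma=0.5$ we have $J(D)\approx0.364$, $I(Q^{-1}(0.2))\approx0.369$ and $Q(\bar D)\approx0.077$. By Theorem 2, knowing that the Bayes risk lies between $0.075$ and $0.2$ does not change the exponent. By Theorem 3, a sufficiently narrow interval around $0.1$ allows the limiting error on the sensing models to fall from $0.214$ to $0.1$. For large $n$, no model in that interval suffers an increase.

## 5. CONCLUSIONS

We determined how far the Bayes-optimality of sensing-aware rules can be combined with the guarantee of Fisher's rule, for Gaussian classes with known midpoint and $p/2n\to\gamma\in(0,1)$. Without information on the SNR, the optimal harm has exponent $J(D)$. This exponent is the same for a known sensing vector and for an unknown square-summable one. It survives a wide restriction on the SNR, whereas a sufficiently narrow restriction makes the harm negative.

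We have not located the transition between the wide and narrow intervals. The rule in Theorem 3 comes from a minimax argument, and its interval width is not explicit. Finding that transition and a practical rule for the narrow case remain open.
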